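# LARGEST EMPTY BALLS IN $\mathbf E^3$ AND CONVEX HULL VOLUMES IN $\mathbf E^4$ IN SUBQUADRATIC TIME, FOR POLYNOMIALLY BOUNDED INTEGER DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex hull of $n$ points in $\mathbf E^4$ and the Voronoi diagram of $n$ points in $\mathbf E^3$ can have order $n^2$ faces. For integer data of absolute value at most $U$, several questions about these structures are answered without building them. For every $\varepsilon>0$, the volume of the hull is computed exactly in $O(n^{23/12}U^\varepsilon)$ operations. A largest empty ball in $\mathbf E^3$, and the maximum of a convex quadratic function over a 4-polytope with $n$ facets, are found in $O(n^{111/56}U^\varepsilon)$ operations. These bounds are subquadratic whenever $U$ is at most a fixed power of $n$. They rest on a structure theorem: in a simple 4-polytope defined by $n$ such inequalities, all but $O(n^{3/2}U^\varepsilon)$ of the 2-faces are quadrilaterals. The exponent $3/2$ is best possible. A reduction from satisfiability gives evidence that quadratic maximization admits no such saving in $\mathbf E^5$.

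## 1. Introduction

Many geometric problems are solved by constructing a convex hull and then reading off a short answer. In two and three dimensions this costs little. From dimension four on, the hull can be far larger than both the input and the answer. Dobkin and Reiss [4] singled out problems that need only a small part of a hull and asked how hard they really are. The basic problems on their list are forms of linear programming, which is now known to take linear time in fixed dimension [18].

In this paper we study problems with short answers that have resisted such methods. We work in the first dimension where the difficulty arises, that of hulls in $\mathbf E^4$ and Voronoi diagrams in $\mathbf E^3$. Typical examples are finding the volume of a hull, deciding whether a hull contains a given ball, and finding the largest ball that avoids $n$ given points in space. Each can be solved in $O(n^2)$ operations by building the whole structure [3].

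Faster methods are known when the structure happens to be small [2]. It is small for uniformly random points in a ball [6]. It is also small when the ratio $\Delta$ of the largest to the smallest distance is small, since a Delaunay triangulation in $\mathbf E^3$ has size $O(\Delta^3)$ [11]. However, $n$ points on two skew lines give quadratic size with integer coordinates of size $O(n)$. Matoušek [17] finds the extreme points and estimates the volume without building the hull. Erickson [9] showed, in a model based on sidedness tests, that counting facets is as hard as building the hull in odd dimensions; in $\mathbf E^4$ his bound is only $\Omega(n\log n)$. To our knowledge, no bound $O(n^{2-c})$ with $c>0$ was known for any of the problems treated here, even for polynomially bounded integer data. We prove such bounds, with a $c$ that does not depend on the degree of the polynomial.

We use two tools. The first is a structure theorem. In a product of two polygons, nearly all 2-faces are quadrilaterals and the graph is a square grid. We show that every simple 4-polytope with polynomially bounded coefficients looks like this near all but $n^{3/2+o(1)}$ of its vertices. In dual form, the key step bounds the number of triangles on the boundary of a simplicial 4-polytope when no two share an edge. This is a convex, bounded-coordinate case of the problem of almost disjoint triangles studied by Károlyi and Solymosi [14]. The proof rescales space repeatedly and uses volume to bound the number of rescalings, as in the ellipsoid method and in [5]. Each rescaling is paid for by an entropy version of the counting argument of Kővári, Sós and Turán [16].

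The second tool is a test that certifies a whole $r\times r$ grid of vertices in $o(r^2)$ operations and $O(r)$ linear programming queries. Like Seidel's shelling algorithm [21], it uses the lowest vertex of each facet, computed in advance. The idea of describing a quadrilateral mesh by grids that avoid its few exceptional vertices appears in [8].

The constant in the structure theorem comes from a compactness argument and is not explicit. The algorithms are explicit and deterministic, and they do not use this constant.

## 2. Definitions

All input numbers are integers of absolute value at most $U\ge2$. Repeated input items are removed, so $n\le U^{O(1)}$. Factors $n^\varepsilon$ and $\log U$ can therefore be absorbed into $U^\varepsilon$ by renaming $\varepsilon$. We count arithmetic operations and comparisons. Logarithms are to base 2.

An affine function on $\mathbf E^4$ is identified with its coefficient vector in $\mathbf E^5$. Let
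$$P=\{x\in\mathbf E^4\mid h_1(x)\ge0,\dots,h_n(x)\ge0\}$$
be bounded with nonempty interior. We call $P$ *simple* if each vertex lies on exactly four of the hyperplanes $h_i=0$. We use one letter for a function, its hyperplane and its facet, and write intersections by juxtaposition. Thus a vertex $abcd$ lies on four edges such as $abc$ and on six 2-faces such as $ab$. The 2-faces $ab$ and $cd$ are *opposite* at this vertex. The number of vertices is $O(n^2)$. For these and other standard facts see [13].

**Definition 1.** A 2-face is *large* if it has at least five edges. A vertex of a simple 4-polytope is *regular* if two opposite 2-faces at it are large and the other four are quadrilaterals.

We write $H$ for entropy and $I$ for mutual information. We use the basic facts about weak convergence of measures [1], and the fact that mutual information is lower semicontinuous under weak convergence of joint distributions [19].

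The one data structure we need is due to Matoušek [17].

**Lemma 1.** *Fix $d$ and $\varepsilon>0$, put $\beta=\lfloor d/2\rfloor$, and let $n\le s\le n^\beta$. A set of $n$ halfspaces in $\mathbf E^d$ can be preprocessed in $O(s^{1+\varepsilon})$ operations so that a linear program consisting of these halfspaces, $O(1)$ further halfspaces and any objective can be solved in $O(n^{1+\varepsilon}/s^{1/\beta})$ operations.*

A solution includes the constraints that define the optimum. We call such a linear program a *query*.

In particular, one query tests whether a given point lies in all the halfspaces. Taking $s=r^{2\beta/(\beta+1)}$ gives a *sign test*: given two lists of at most $r$ integer vectors in $\mathbf E^d$, we can decide whether all inner products between the lists are positive, or whether all are nonnegative, in $O(r^{2\beta/(\beta+1)+\varepsilon})$ operations.

## 3. Geometric problems

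The first group of problems asks for a sum over all facets of a hull.

**Hull size**
*Given:* $n$ points spanning $\mathbf E^4$, such that each facet of their convex hull contains exactly four of them.
*Find:* The number of facets.

**Delaunay size**
*Given:* $n$ points in $\mathbf E^3$, no four coplanar and no five cospherical.
*Find:* The number of Delaunay tetrahedra, that is, of Voronoi vertices.

**Hull volume**
*Given:* $n$ points spanning $\mathbf E^4$.
*Find:* The volume of their convex hull.

The second group asks for a best vertex or facet. Its basic member is linear programming with a convex quadratic objective to be maximized.

**Convex quadratic maximization**
*Given:* $n$ inequalities defining a polytope $P\subset\mathbf E^4$ with nonempty interior, and a convex quadratic polynomial $q$.
*Find:* A point of $P$ at which $q$ is largest.

The next problem is the extreme point problem of [4] with the point replaced by a ball.

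**Ball in hull**
*Given:* $n$ points and a ball of positive radius in $\mathbf E^4$.
*Determine:* If the convex hull of the points contains the ball.

Finally we have two problems in ordinary space. In both, $D$ is a 3-polytope given by $O(n)$ inequalities, for example a box or the convex hull of the given points.

**Largest empty ball**
*Given:* $n$ points in $\mathbf E^3$, and $D$.
*Find:* A point of $D$ whose distance to the nearest given point is largest.

**Covering by balls**
*Given:* $n$ closed balls in $\mathbf E^3$, and $D$.
*Determine:* If the balls cover $D$.

Only the two counting problems carry a general position assumption.

## 4. Contacts with a convex body

This section concerns arbitrary convex bodies. It is the source of all our savings.

Let $K\subset\mathbf E^4$ be compact and convex with nonempty interior. A *contact* of $K$ is a tuple $\omega=(f,a,b,c)$, where $f\in K$ and $a,b,c$ are affine functions of unit length that are nonnegative on $K$ and vanish at $f$. If $\omega$ is random and $Q$ is a function of $\omega$ with finitely many values, the *cost* of $Q$ is
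$$J(Q)=H(Q)-\tfrac12\bigl(I(Q;a)+I(Q;b)+I(Q;c)\bigr).$$
We shall show that $f$ can always be confined to a thin slab at small cost. All random variables below are Borel functions of $\omega$.

Let $B$ be the ball of radius 4 about the origin. Identify a flat with the subspace of $\mathbf E^5$ spanned by the vectors $(1,x)$ for $x$ in the flat, and identify that subspace with its orthogonal projection matrix. Distances between flats are measured in the operator norm. For a random flat $Z$, let $Z_k$ be the dyadic cube of side $2^{-k}$ containing its matrix. It takes $2^{O(k)}$ values.

**Lemma 2.** *Let $\omega$ be a random contact, $Z$ a random flat, $x$ one of $a,b,c$, and $Y$ a random finite tuple of flats and points of $B$. Primes denote the same functions of a second contact $\omega'$. Suppose there are open sets $O_1\subset O_2\subset\cdots$ and constants $C_1,C_2,\dots$ with these properties.*

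(1) *If $\omega,\omega'$ are conditionally independent copies given $Z$, then almost surely $(Y,Y')\in\bigcup_LO_L$.*

(2) *Fix $L$, $\rho>0$ and values of $x,x'$. Among the pairs $\omega,\omega'$ having these values, with $(Y,Y')\in O_L$ and $\operatorname{dist}(Z,Z')\le\rho$, the flats $Z$ can be covered by $C_L$ balls of radius $\rho$. Here a fixed null set of contacts may be ignored.*

*Then $H(Z_k)\le2I(Z_k;x)+o(k)$ as $k\to\infty$.*

**Proof.** Take $\omega,\omega'$ conditionally independent given $Z_k$. Then $I(Z_k;x,x')\le2I(Z_k;x)$. By (2),
$$H(Z_k\mid x,x')\le O_L(1)+\Pr[(Y,Y')\notin O_L]\cdot O(k).$$
For bounded continuous functions $u,v$, martingale convergence gives
$$\mathbb E\bigl[\mathbb E(u(Y)\mid Z_k)\,\mathbb E(v(Y)\mid Z_k)\bigr]\longrightarrow\mathbb E\bigl[\mathbb E(u(Y)\mid Z)\,\mathbb E(v(Y)\mid Z)\bigr].$$
So the distribution of $(Y,Y')$ converges weakly to the one in (1). Since $O_L$ is open, the upper limit of $\Pr[(Y,Y')\notin O_L]$ is at most its value under that distribution. This value tends to zero as $L$ grows. Hence $H(Z_k\mid x,x')=o(k)$. ∎

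To verify (2) it is enough to treat small $\rho$ and to use $O(1)$ balls of radius $O_L(\rho)$.

**Lemma 3.** *For every random contact of a body $K\subset B$ there are $p>0$ and finite-valued variables $Q_1,Q_2,\dots$, each with a special value $*$, such that:*

(1) *$\Pr[Q_k\ne*]=p$ and $J(Q_k)\le o(k)$;*

(2) *for each value $q\ne*$, some slab of width $O(2^{-k})$ contains $f$ whenever $Q_k=q$.*

**Proof.** To *restrict* will mean to condition on an event of positive probability. It is enough to find, after restricting to an event $A$, a random flat $Z\ne\mathbf E^4$ through $f$ with $J(Z_k)\le o(k)$. Indeed, put $Q_k=Z_k$ on $A$ and $Q_k=*$ elsewhere. By the chain rule, $J(Q_k)$ is at most $1+\Pr[A]\,J(Z_k)$, where the last cost is computed after restriction. The flats in one dyadic cube meet $B$ within a slab of width $O(2^{-k})$.

Say that $X$ *knows* $Y$ if $Y$ is almost surely a function of $X$. Say that $X$ is *blind* to $Y$ if the conditional distribution of $Y$ given $X$ almost surely has no atoms. Both properties survive restriction. If $X$ is not blind to $Y$, we can choose an atom measurably and restrict so that $X$ knows $Y$. In particular, we can do so whenever each value of $X$ allows only countably many values of $Y$.

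We shall consider finitely many pairs $X,Y$ and finitely many geometric alternatives. By restricting as we go, we may assume that in each pair $X$ knows $Y$ or is blind to it, and that each alternative has probability zero or one.

*Case 1: after some restriction, two of $a,b,c$ know the same flat $Z\ne\mathbf E^4$ through $f$.* Then two of the three informations equal $H(Z_k)$, so $J(Z_k)\le0$.

From now on assume that no restriction leads to Case 1. We use two elementary facts about a compact convex set of dimension $m$. It has only countably many faces of dimension $m-1$. It also has only countably many points whose normal cone, taken within its affine hull, has dimension $m$.

Let $K^*$ be the pointed cone of affine functions that are nonnegative on $K$. Let $N$ be its face consisting of the functions that vanish at $f$. Let $t$ be the common zero set of $N$. It is a flat through $f$ of dimension $4-\dim N$.

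If $\dim N=4$, then $f$ has countably many possible values, which leads to Case 1.

Suppose $\dim N\le2$. If two of $a,b,c$ are equal, both know their common hyperplane. Otherwise one of them, say $b$, is in the relative interior of $N$. Then $N$ is the smallest face of $K^*$ containing $b$, so $b$ knows $N$ and $t$. If $a$ is also in the relative interior, it too knows $t$. If not, $a$ lies on one of the two extreme rays of $N$, so $b$ knows the hyperplane $a$. Each possibility is Case 1.

Hence $\dim N=3$ and $t$ is a line. At most one of $a,b,c$ knows $t$.

For $x\in\{a,b,c\}$, let $\Phi_x=K\cap\{x=0\}$ and let $G_x$ be its affine hull. Both are known to $x$. If $\dim\Phi_x=3$, then $x$ has countably many possible values, which leads to Case 1. So $\dim\Phi_x\le2$. We claim:

(†) *If $x$ is blind to $t$, then $G_x$ is a plane, and $t$ is the unique line in $G_x$ that supports $\Phi_x$ at $f$.*

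The line $t$ depends only on the smallest face of $K$ containing $f$. Thus $x$ would allow only countably many values of $t$ if $\dim\Phi_x\le1$, or if $f$ were in the relative interior of $\Phi_x$, or if $f$ were a corner of $\Phi_x$. So $\Phi_x$ has dimension two and has a unique supporting line at $f$. Every function in $N$ vanishes on that line, so it is $t$. This proves (†).

*Case 2: one of the functions, say $a$, knows $t$.* Take $Z=t$. If $t$ knew $G_b$, then both $a$ and $b$ would know $G_b$. So $t$ is blind to $G_b$, and two conditionally independent copies given $t$ have $G_b\ne G_b'$ almost surely.

Apply Lemma 2 with $x=b$, where $O_L$ is the condition $\operatorname{dist}(G_b,G_b')>1/L$. Under this condition there is a linear functional on $\mathbf E^5$ of unit length, depending only on $b,b'$, that vanishes on $G_b'$ and has norm more than $1/L$ on $G_b$. By (†) we have $t\subset G_b$ and $t'\subset G_b'$. If $\operatorname{dist}(t,t')\le\rho$, the functional has norm at most $\rho$ on $t$. So $t$ is within $O(L\rho)$ of its kernel in $G_b$.

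Therefore $I(Z_k;b)\ge\frac12H(Z_k)-o(k)$, and the same holds for $c$. Since $I(Z_k;a)=H(Z_k)$, we get $J(Z_k)\le o(k)$.

*Case 3: all of $a,b,c$ are blind to $t$.* Take $Z=G_b$, so that $I(Z_k;b)=H(Z_k)$. It suffices to verify the hypotheses of Lemma 2 for $x=a$, since the argument for $c$ is the same.

The planes $G_a$ and $G_b$ contain $t$, and they are distinct because Case 1 is excluded. So they span a hyperplane $S$. The face $\Phi_a$ is one of the countably many 2-dimensional faces of the 3-dimensional set $K\cap S$. If $Z$ knew $S$, then $b$ would know $G_a$. Hence $Z$ is blind to $S$. It is also blind to $t$, since otherwise $b$ would know $t$.

Take two conditionally independent copies given $Z$. The lines $t,t'$ support the same planar set $\Phi_b=K\cap Z$, which has only two supporting lines in each direction. So almost surely they meet in a single point $w$. By the uniqueness in (†), $w\ne f$ and $w\ne f'$. Also $S\ne S'$ almost surely. As subspaces, $G_a+G_a'$ contains $t+t'=Z$, and hence contains $S+S'=\mathbf E^5$. Thus the planes $G_a,G_a'$ meet transversally, at $w$.

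Let $Y=(f,t,G_a)$, and let $O_L$ be given by the following open conditions:

- the addition map $G_a\oplus G_a'\to\mathbf E^5$ has five singular values greater than $1/L$;
- the two planes meet in a point $w$ with $|w|<L$, $|w-f|>1/L$ and $|w-f'|>1/L$;
- $\operatorname{dist}(t,t')>1/L$.

We have just proved hypothesis (1).

For (2), fix $a,a'$. This fixes $\Phi_a$, $\Phi_a'$ and $w$. Suppose $\operatorname{dist}(Z,Z')\le\rho$. Two 2-dimensional subspaces of a 3-dimensional space have a common unit vector. Projecting $t'$ into $Z$, we find a unit vector of $t$ within $O(\rho)$ of $t'$. It lies in $G_a$ and within $O(\rho)$ of $G_a'$. By transversality, the line $t$ passes within $O_L(\rho)$ of $w$. So does $t'$.

Now work in the plane $G_a$ with origin $w$. Let $t_1,t_2$ be two possible values of $t$. By (†) they support $\Phi_a$, say at $f_1,f_2$ with outer unit normals $u_1,u_2$. Write $u^\perp$ for the rotation of $u$ through a right angle. Then
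$$f_i=r_iu_i^\perp+O_L(\rho),\qquad |r_i|\ge1/(2L).$$
The inequalities $(u_1,f_2-f_1)\le0$ and $(u_2,f_1-f_2)\le0$ give
$$r_2\,(u_1,u_2^\perp)\le O_L(\rho),\qquad -r_1\,(u_1,u_2^\perp)\le O_L(\rho).$$
If $r_1,r_2$ have the same sign, it follows that $(u_1,u_2^\perp)=O_L(\rho)$, and so $\operatorname{dist}(t_1,t_2)=O_L(\rho)$.

Thus $t$ lies in one of two balls of radius $O_L(\rho)$, and so does $t'$. The plane $Z$ contains $t$ and contains $t'$ up to an error $O(\rho)$. Since $\operatorname{dist}(t,t')>1/L$, it lies in one of four balls of radius $O_L(\rho)$. This proves (2). ∎

Compactness makes the conclusion uniform.

**Lemma 4.** *For every $\delta>0$ there is an $M$ with the following property. Let $\omega$ be a random contact of $K$ with finitely many values, and suppose $K$ is the convex hull of the values of $f$. Then there are a function $Q$ of $\omega$ and numbers $\rho_q\in[1/M,1]$ such that*
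$$\operatorname{vol}\operatorname{conv}\{f\mid Q=q\}\le\rho_q\operatorname{vol}K\quad\text{for all }q,\qquad J(Q)+1\le\delta\,\mathbb E\log(1/\rho_Q).$$

**Proof.** Suppose that for every integer $M$ there is a counterexample, with distribution $\mu_M$ and body $K_M$. The assertion is invariant under affine maps, provided $a,b,c$ are rescaled to unit length. By John's theorem we may assume that $K_M$ contains the unit ball and lies in $B$.

The measures $\mu_M$ live on the compact space $\Omega=B\times(S^4)^3$. Along a subsequence, $K_M$ converges to a body $K$ and $\mu_M$ converges weakly to a distribution $\mu$ on the contacts of $K$. Take $p$ and $Q_k$ from Lemma 3, with $k$ large and fixed.

The subsets of $\Omega$ whose boundary is $\mu$-null form an algebra, and they approximate every Borel set in measure. After widening the slabs slightly, the event that $f$ lies in a given slab belongs to this algebra. We can therefore change $Q_k$ on a set of arbitrarily small measure to get a function $Q$ on all of $\Omega$ with two properties. Its level sets belong to the algebra, and $f$ lies in the slab for $q$ whenever $Q=q\ne*$.

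The cost changes by $O(H(Q\mid Q_k)+H(Q_k\mid Q))$. So we may assume $J(Q)\le J(Q_k)+1$ and $\mu(Q\ne*)>p/2$.

The joint distribution of $(Q,a,b,c)$ under $\mu_M$ converges weakly to its distribution under $\mu$. By lower semicontinuity, for large $M$ the cost of $Q$ under $\mu_M$ is at most $J(Q_k)+2$, and $\mu_M(Q\ne*)>p/2$.

Put $\rho_*=1$, and put $\rho_q=C2^{-k}$ for $q\ne*$. For a suitable absolute constant $C$ the volume condition holds, and
$$\delta\,\mathbb E\log(1/\rho_Q)\ge\tfrac12\delta p\,(k-\log C).$$
For large $k$ this exceeds $J(Q_k)+3$. Hence $\mu_M$ is not a counterexample when $M$ is large. ∎

## 5. Faces of four-dimensional polytopes

Throughout this section $P$ is a simple 4-polytope defined by $n$ inequalities with integer coefficients of absolute value at most $U$. Implied constants may depend on $\varepsilon$.

**Lemma 5.** *Let $\mathcal E$ be a set of edges of $P$, no two of which lie on a common 2-face. Then $|\mathcal E|=O(n^{3/2}U^\varepsilon)$ for every $\varepsilon>0$.*

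**Proof.** For each $e\in\mathcal E$ choose an endpoint $f$ and an ordering $a,b,c$ of its three facets. Any two of $a,b,c$ determine $e$. For a distribution $\mu$ on $\mathcal E$ put
$$\Psi(\mu)=H(e)-\tfrac12\bigl(H(a)+H(b)+H(c)\bigr).$$
The uniform distribution has $\Psi\ge\log|\mathcal E|-\frac32\log n$. If $Q$ is a function of $e$ and $\mu_q$ is the distribution conditioned on $Q=q$, the chain rule gives
$$\Psi(\mu)=J(Q)+\mathbb E\,\Psi(\mu_Q).\tag{1}$$

Call $\mu$ *flat* if the values of $f$ lie in a hyperplane $S$. We first show that $\Psi(\mu)\le\log60$ in this case.

Take hyperplanes $S_+$ and $S_-$ parallel to $S$, one on each side, and closer to $S$ than any vertex not on $S$. Each section $P\cap S_\pm$ is empty or a 3-polytope, so the adjacency graph of its facets is planar. Orient both graphs with out-degrees at most five.

Some edge of $P$ at $f$ leaves $S$, and any two edges at $f$ span a 2-face. Hence some 2-face containing $e$ meets $S_+$ or $S_-$. So two of $a,b,c$ are joined by an arc in one of the graphs. Let $T$ record the graph, the positions of the tail and head among $a,b,c$, and the number of the arc at its tail. It has at most 60 values.

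Given $T$, the tail alone determines $e$. The other two facets together also determine $e$. Averaging these two bounds gives $\Psi\le0$ for each value of $T$. By (1), $\Psi(\mu)\le\log60$.

The vertices of $P$ have numerators and denominators of size $U^{O(1)}$. So the convex hull of any set of vertices has volume zero or volume between $v_0=U^{-O(1)}$ and $v_1=U^{O(1)}$. Fix $\delta>0$ and take $M$ from Lemma 4. Let $v(\mu)$ be the larger of $v_0/M$ and the volume of the convex hull of the values of $f$. Put
$$\Theta=\sup_\mu\bigl(\Psi(\mu)-\delta\log v(\mu)\bigr),$$
which is finite.

If $\mu$ is not flat, Lemma 4 gives a function $Q$ with $v(\mu_q)\le\rho_qv(\mu)$ for all $q$. By (1),
$$\Psi(\mu)-\delta\log v(\mu)\le-1+\mathbb E\bigl[\Psi(\mu_Q)-\delta\log v(\mu_Q)\bigr]\le\Theta-1.$$
Hence $\Theta$ equals the supremum over flat distributions, and $\Theta\le\log60-\delta\log(v_0/M)$. Applying this to the uniform distribution gives
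$$|\mathcal E|\le60\,n^{3/2}(Mv_1/v_0)^\delta.$$
Take $\delta$ to be a small multiple of $\varepsilon$. ∎

**Theorem 1.** *Let $\varepsilon>0$. In a simple 4-polytope defined by $n$ inequalities with integer coefficients of absolute value at most $U$,*

(1) *all but $O(n^{3/2}U^\varepsilon)$ of the 2-faces are quadrilaterals;*

(2) *all but $O(n^{3/2}U^\varepsilon)$ of the vertices are regular.*

*There are such polytopes with $U=O(n^2)$ and $\Omega(n^{3/2})$ pentagonal 2-faces.*

**Proof.** Write $\Lambda=n^{3/2}U^\varepsilon$. Call a 2-face *long* if it has at least 25 edges, and *short* otherwise. Let $\ell$ be the number of long faces.

Two 2-faces with a common edge lie in a common facet, and each 2-face lies in two facets. By planarity within each facet, at most $6\ell$ pairs of long faces share an edge. So at most $12\ell/25$ long faces have every edge on a second long face.

On each of the other long faces, choose an edge whose other two 2-faces are short. A chosen edge shares a 2-face with at most 46 other chosen edges. So at least a fraction $1/47$ of them form a set to which Lemma 5 applies. Hence $\ell=O(\Lambda)$.

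It follows that $O(\Lambda)$ edges lie on two or more long faces. An edge on no long face shares a 2-face with at most 69 other edges, so by Lemma 5 there are $O(\Lambda)$ of these as well.

Call a vertex *good* if each of its four edges lies on exactly one long face. All but $O(\Lambda)$ vertices are good. A 2-face at a vertex contains two of its four edges. So at a good vertex exactly two 2-faces are long, and they are opposite.

Let $V$ be the number of vertices. There are $2V$ edges, so by Euler's relation there are $V+O(n)$ 2-faces. Thus there are $V+O(\Lambda)$ short faces, and they have $4V+O(\Lambda)$ corners in all. Writing $|F|$ for the number of edges of $F$, we get
$$\sum_{F\text{ short}}(|F|-4)=O(\Lambda).\tag{2}$$

Suppose all vertices of a short face $ab$ are good. For each of its edges $abx$, exactly one of $ax$ and $bx$ is long. These alternatives alternate around $ab$, because the long faces at a good vertex are opposite. So $ab$ has an even number of edges.

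Consequently there are only $O(\Lambda)$ triangles. By (2), there are only $O(\Lambda)$ short faces with five or more edges. This proves the first assertion. A good vertex is regular unless it lies on a short face that is not a quadrilateral, and the second assertion follows.

For the example, let $\Pi$ be the convex hull of the points $(x,x^2)$ for $x=0,1,\dots,4m^2$. Use coordinates $(x,X,y,Y)$ on $\Pi\times\Pi$. For all $s,t\in\{2m,6m,\dots,4m^2-2m\}$ add the inequality
$$(X-2sx+s^2)+(Y-2ty+t^2)\ge m^2+\tfrac12.$$
It removes the vertices with $(x-s)^2+(y-t)^2\le m^2$, and its hyperplane contains no vertex. Since $X\ge x^2$ and $Y\ge y^2$ on $\Pi\times\Pi$, the closed caps cut off are disjoint. So the result is simple. It has $9m^2+2$ inequalities, with coefficients $O(m^4)$ after clearing denominators.

For each integer $i$ with $m/\sqrt2\le i\le m$, the unit square with lower left corner $(s+i,\ t+\lfloor\sqrt{m^2-i^2}\rfloor)$ loses exactly that corner. The corresponding 2-face becomes a pentagon. This gives $\Omega(m^3)$ pentagons. ∎

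**Corollary 1.** *Take $n$ points in $\mathbf E^3$ with integer coordinates of absolute value at most $U$, no four coplanar and no five cospherical. For every $\varepsilon>0$, all but $O(n^{3/2}U^\varepsilon)$ edges of their Delaunay triangulation lie in exactly four tetrahedra.*

**Proof.** The triangulation is the lower hull of the points $(p,|p|^2)$. Apply Theorem 1 to the polar of their convex hull, taken about their centroid. An interior Delaunay edge lying in $j$ tetrahedra corresponds to a 2-face with $j$ edges. There are only $O(n)$ boundary edges. ∎

## 6. Main result

**Theorem 2.** *Let $\varepsilon>0$, and let the data be integers of absolute value at most $U$. The following problems can be solved exactly and deterministically in $O(n^{23/12}U^\varepsilon)$ operations:*

(a) *Hull size,*

(b) *Delaunay size,*

(c) *Hull volume.*

*The following can be solved exactly and deterministically in $O(n^{111/56}U^\varepsilon)$ operations:*

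(d) *Convex quadratic maximization,*

(e) *Ball in hull,*

(f) *Largest empty ball,*

(g) *Covering by balls.*

*In particular, if $U\le n^C$ for a fixed $C$, the bounds are $O(n^{1.92})$ and $O(n^{1.99})$.*

**Proof.** In steps (1)–(6) we build a short description of all vertices of a simple polytope $P$ with coefficients of size $U^{O(1)}$. Steps (7)–(10) apply it.

**(1) Grids.** Let $g(x)=x_1+Wx_2+W^2x_3+W^3x_4$, where $W$ is a large enough fixed power of $U$. Then $g$ takes different values at different vertices. We use $g$ as height. The lowest vertex of each facet is called *marked*.

Consider two sequences of input inequalities $a_{-R},\dots,a_{R+1}$ and $b_{-R},\dots,b_{R+1}$. Put
$$v_{ij}=a_ia_{i+1}b_jb_{j+1}\qquad(|i|,|j|\le R).$$
*Row* $i$ consists of the points $v_{ij}$ with that value of $i$. It lies in the plane $a_ia_{i+1}$, and it is *inner* if $|i|<R$. Columns are defined in the same way. The sequences form a *grid* of radius $R$ with center $v_{00}$ if:

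- (G1) every $v_{ij}$ is a vertex of $P$;
- (G2) $g$ is strictly monotone along each row and each column, in a direction that may vary from one to another;
- (G3) the plane of an inner row or column contains no marked vertex whose height is strictly between the heights of the two ends of that row or column.

In a grid, no $a_i$ equals any $b_j$, since the two occur together at a vertex. By (G2), different rows have different pairs $\{a_i,a_{i+1}\}$, and likewise for columns. So the $v_{ij}$ are distinct. If $|i|,|j|<R$, the four neighbors of $v_{ij}$ in $P$ are its neighbors in the grid. A square part of a grid of odd side is again a grid.

Put $m=\lceil n^{1/4}\rceil+2$. Let $R(v)$ be the largest $R\le m$ such that $v$ is the center of a grid of radius $R$. By the preceding remarks, $R(\cdot)$ changes by at most one along an edge of $P$.

**(2) Most vertices are centers of large grids.** Call a vertex *singular* in any of these cases:

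- it is not regular;
- it is the highest or lowest vertex of a large face;
- it is an endpoint of an edge of a 2-face $F$, and that edge meets the height of a marked vertex of $F$.

The last case accounts for $O(n)$ vertices. By Theorem 1, there are $O(\Lambda)$ singular vertices, where $\Lambda=n^{3/2}U^\varepsilon$. We claim that
$$\#\{v\mid R(v)<R\}=O(\Lambda R^2)\qquad(1\le R\le m).\tag{3}$$

Each edge at a regular vertex lies on exactly one large face. A walk goes *straight* through the vertex if it stays on that face, and otherwise it *turns*. Consider the walks from $v$ made of at most two straight parts, each of length at most $R$.

If one of these walks meets a singular vertex, stop at the first such vertex and reverse the walk. The reversed walk is determined by its starting vertex, its first edge, two lengths and one choice of turn. So this happens for only $O(\Lambda R^2)$ vertices $v$.

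Otherwise let $a_0a_1$ and $b_0b_1$ be the large faces at $v$. Walking along $b_0b_1$ in both directions gives vertices $a_ia_{i+1}b_0b_1$ for $|i|\le R$. Each face $a_ia_{i+1}$ is large. Walking along it gives vertices $a_ia_{i+1}b^i_jb^i_{j+1}$ for $|j|\le R$, where $b^i_0=b_0$ and $b^i_1=b_1$.

Suppose the sequences $b^i$ and $b^{i+1}$ have the same terms $b_j,b_{j+1}$. The face $a_{i+1}b_{j+1}$ is a quadrilateral, and five consecutive sides of it are cut out by
$$b^i_{j+2},\quad a_i,\quad b_j,\quad a_{i+2},\quad b^{i+1}_{j+2}.$$
Hence $b^i_{j+2}=b^{i+1}_{j+2}$. The same argument works for decreasing $j$. So the sequences $b^i$ all coincide, and (G1) holds. Conditions (G2) and (G3) hold because no $v_{ij}$ is singular. This proves the claim.

**(3) A criterion for grids.** Let $R\ge1$. We claim that two sequences form a grid if and only if they satisfy (G2), (G3) and the following two conditions.

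- (L) Each $v_{ij}$ is a single point. Those of $a_{i-1},a_{i+2},b_{j-1},b_{j+2}$ that are defined are positive at $v_{ij}$.
- (B) The points $v_{ij}$ with $\max(|i|,|j|)=R$ lie in $P$.

A grid satisfies (L) because $P$ is simple and adjacent grid points are distinct. It clearly satisfies (B).

Conversely, assume the four conditions. By (L), the points $v_{ij},v_{i+1,j},v_{i+1,j+1},v_{i,j+1}$ form a convex quadrilateral. It is cut out of the plane $a_{i+1}b_{j+1}$ by the inequalities $a_i,b_j,a_{i+2},b_{j+2}$. Also by (L), each row turns the same way at all its vertices. Being monotone, it is a convex chain. The same holds for columns.

Let $\Gamma$ be the union of the segments joining adjacent grid points, and suppose $\Gamma\not\subset P$. Let $w$ be a lowest point of the closure of $\Gamma\setminus P$. The outer segments of $\Gamma$ lie in $P$, and by (G2) every other point of $\Gamma$ has lower points of $\Gamma$ arbitrarily near it. So $w\in P$, and some segment $e$ of $\Gamma$ leaves $P$ upward at $w$.

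The point $w$ is not an endpoint of $e$. Otherwise it would be a vertex of $P$ on exactly its four grid hyperplanes, and by (L) the segment $e$ would start along an edge of $P$. Hence $w$ is a vertex of $P$ lying on the three hyperplanes of $e$ and on a fourth hyperplane $c$, where $c$ changes sign along $e$. By symmetry, assume that $e$ belongs to a row. By (B), the row is inner.

The three hyperplanes of $e$ meet pairwise in three planes. In each plane, $e$ is a side of a convex polygon on which the third function is nonnegative. Two of these polygons are grid quadrilaterals. The other is the convex hull of the row, and its closing side lies in $P$ by (B).

In each plane the line $c=0$ crosses the boundary of the polygon at $w$ and at a second point $w'$. The boundary arc on which $c<0$ lies in $\Gamma\setminus P$, so $g(w')\ge g(w)$. The three rays $ww'$ contain the three edges of the facet $c$ at $w$. Thus all three edges ascend, and $w$ is marked. This contradicts (G3). Hence $\Gamma\subset P$, and (G1) holds.

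**(4) Testing the criterion.** We find the marked vertices once, using $n$ queries. We store each under its six 2-faces, sorted by height. Then (G3) takes $O(R\log n)$ operations, and (B) takes $O(R)$ queries.

For an affine function $x$, put
$$D_{ij}(x)=\det(a_i,a_{i+1},b_j,b_{j+1},x).$$
The four hyperplanes meet in a single point exactly when $D_{ij}(1)\ne0$, and then $x(v_{ij})=D_{ij}(x)/D_{ij}(1)$.

We have $D_{ij}(a_{i+2})=D_{i+1,j}(a_i)$, and similarly for the $b$'s. So (L) forces all the numbers $D_{ij}(1)$ to have the same sign. Thus (L) says that $D_{ij}(x)$ is nonzero and has the sign of $D_{00}(1)$, for $x=1,a_{i-1},a_{i+2},b_{j-1},b_{j+2}$.

Assume (L). From $v_{ij}$ to $v_{i,j+1}$ the function $b_j$ increases, and the rate of change of $g$ with respect to it is
$$\det(a_i,a_{i+1},g,b_{j+1},1)/D_{ij}(1).$$
So row $i$ is strictly monotone exactly when this determinant has, for every $j$, the same nonzero sign as for $j=0$. Columns are treated in the same way.

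By Laplace expansion, each of these determinants is the inner product of two vectors in $\mathbf E^{10}$, one depending only on $i$ and the other only on $j$. The required signs can be absorbed into these vectors. So (L) and (G2) are decided by $O(1)$ sign tests, in $O(R^{5/3+\varepsilon})$ operations.

Given the center and one of its three pairs of opposite 2-faces, the two sequences are determined up to reversal and exchange. We find them by walking around these faces, using one query per edge. By doubling and bisection, we obtain $R(v)$ and a grid of that radius from $O(\log n)$ tests of radius $O(R(v)+1)$.

**(5) Covering the vertices.** Call $v$ *shallow* if $R(v)\le1$, and *deep* otherwise. The *core* of a grid of radius $R\ge2$ is its central part of radius $R-2$. A core vertex is deep. It is also regular, and its two large faces are those of its row and column.

The boundary of a 2-face consists of two chains that are monotone in height. A row or column lies on one of them, and the direction in which it turns tells us which. For each chain encountered, we keep a balanced tree of the height intervals covered by rows and columns of the cores recorded so far. One search then decides whether a deep vertex is covered.

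Start with any vertex on a stack. Repeatedly remove a vertex $v$ and test whether it is deep.

- If $v$ is shallow and new, record it and put its four neighbors on the stack.
- If $v$ is deep and not covered, find a grid of radius $R(v)$ centered at $v$. Record the grid, and enter the rows and columns of its core in the trees. Put the $O(R(v))$ grid vertices surrounding the core on the stack.

When the stack is empty, the recorded shallow vertices and the covered vertices form a set closed under adjacency. So they are all the vertices of $P$.

When a row of a core is entered, we merge it with the intervals it meets. The gaps between those intervals give *runs* of consecutive vertices that are covered for the first time. We find their index ranges by binary search. Each interval is absorbed only once, so the number of runs is at most a constant times the number of rows and columns entered. The runs and the shallow vertices partition the vertex set.

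**(6) The cost of the cover.** For $1\le\kappa\le2$, we claim that the centers of the recorded grids satisfy
$$\sum_vR(v)^\kappa=O(n^{3/2+\kappa/4}U^\varepsilon).\tag{4}$$

Let $v'$ be a center chosen after $v$, at distance $\lambda$ from $v$ in the graph of $P$. It is outside the core of $v$, so $\lambda\ge R(v)-1\ge R(v)/2$. Also $R(v')\le R(v)+\lambda\le3\lambda$. Hence the graph balls of radius $\lfloor R(v)/6\rfloor$ about the centers are disjoint.

The ball about $v$ contains at least $R(v)^2/36$ vertices $u$, and each has $R(u)+1\le2R(v)$. Group the vertices with $R(u)<m$ by powers of two and apply the bound of step (2). This gives
$$\sum_vR(v)^\kappa=O\Bigl(\sum_u(R(u)+1)^{\kappa-2}\Bigr)=O(\Lambda m^\kappa+n^2m^{\kappa-2}),$$
which proves the claim.

There are $O(\Lambda)$ shallow vertices. Taking $\kappa=1$, we see that the size of the cover and the number of queries are $O(n^{7/4}U^\varepsilon)$. With $s=n^{11/6}$ in Lemma 1, the preprocessing and the queries take $O(n^{11/6}U^\varepsilon)$ operations. Taking $\kappa$ just above $5/3$, we see that the sign tests take $O(n^{23/12}U^\varepsilon)$ operations. This last bound dominates the construction.

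**(7) Hull size and Delaunay size.** Translate the points so that their centroid is the origin. The facets of their hull correspond to the vertices of the simple polytope
$$P=\{x\mid(p_i,x)\le1\text{ for all }i\}.$$
Adding the lengths of the runs to the number of shallow vertices solves (a).

For (b), lift each point $p$ to $(p,|p|^2)$. Add a point $(0,0,0,W')$, with $W'=U^{O(1)}$, that is above all facet hyperplanes of the lifted hull. The facets of the new hull are the Delaunay tetrahedra and one tetrahedron for each facet of the convex hull in $\mathbf E^3$. The latter are counted in $O(n\log n)$ operations and subtracted.

**(8) Degeneracies and Hull volume.** Let $P$ be any input polytope, or the polar formed in step (7). By linear programming we can move a rational interior point to the origin; for the polar no move is needed. Then $P=\{x\mid(p_i,x)\le1\}$, where the $p_i$ have numerators and denominators of size $U^{O(1)}$.

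Following [7], put
$$p_i'=p_i+\eta\,(i,i^2,i^3,i^4),\qquad\eta=U^{-C},$$
for a large constant $C$. The orientation determinant of any five of the $p_i'$ is a polynomial of degree four in $\eta$. Its leading coefficient is a Vandermonde determinant, and all its coefficients have numerators and denominators of size $U^{O(1)}$. So it does not vanish when $C$ is large.

The perturbed polytope $P'$ is therefore simple. Since $P$ lies in a ball of radius $U^{O(1)}$,
$$(1-\eta')P\subset P',\qquad(1-\eta')P'\subset P,\qquad\eta'=\eta\,U^{O(1)},\tag{5}$$
where the last exponent does not depend on $C$.

The volume of the hull of the $p_i'$ is the sum, over the vertices of $P'$, of $\frac1{24}|\det|$ of the four corresponding points. On a grid this determinant is $D_{ij}(1)$, provided the inequalities are written as $1-(p_i',x)\ge0$. It has constant sign, and it is the inner product of a vector depending on $i$ and one depending on $j$. With prefix sums of the latter vectors, each run is summed in $O(1)$ operations.

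By (5) and polarity, the result is within $\eta\,U^{O(1)}$ of the original volume. That volume is a multiple of $1/24$, so rounding solves (c).

**(9) Convex quadratic maximization.** Build the cover of $P'$. By Cramer's rule, the homogeneous coordinates of $v_{ij}$ are linear in the ten $2\times2$ minors of $(b_j,b_{j+1})$, with coefficients depending on $i$. So for a given threshold $\tau$,
$$D_{ij}(1)^2\,\bigl(\tau-q(v_{ij})\bigr)$$
is a quadratic form in those ten minors. It is thus an inner product in $\mathbf E^{55}$ of a vector depending on $i$ and a vector depending on $j$.

One sign test decides whether $q\le\tau$ on a grid of radius $R$, in $O(R^{27/14+\varepsilon})$ operations. By step (6), testing all grids and all shallow vertices takes $O(n^{111/56}U^\varepsilon)$ operations.

After $O(\log U)$ bisection steps on $\tau$, we have a shallow vertex or a grid containing a vertex $v'$ whose value is within $\eta$ of the maximum over $P'$. In the second case we find $v'$ by listing the $O(m^2)$ vertices of that grid.

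By (5), the point $y=(1-\eta')v'$ lies in $P$, and $q(y)$ is within $\eta\,U^{O(1)}$ of the maximum over $P$. Find a vertex $v$ of $P$ that maximizes the linear function $(\nabla q(y),x)$. By convexity, $q(v)\ge q(y)$. Unequal values of $q$ at vertices of $P$ differ by at least $U^{-O(1)}$. So for large $C$ the vertex $v$ is optimal. This solves (d).

**(10) The remaining problems.** For (e), move the center of the ball to the origin, and let $r$ be its radius. By linear programming, test whether $\{x\mid(p_i,x)\le1\text{ for all }i\}$ is bounded. If it is not, the answer is no. Otherwise the hull contains the ball exactly when the maximum of $|x|^2$ over this polytope is at most $1/r^2$.

For (f) and (g), let the balls have centers $p_i$ and radii $r_i$, with $r_i=0$ in (f). Maximize $|x|^2+z$ subject to
$$x\in D,\qquad-W'\le z\le|p_i|^2-r_i^2-2(p_i,x)\quad(1\le i\le n),$$
where $W'=U^{O(1)}$ is large. This is an instance of (d), and its optimum is
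$$\max_{x\in D}\ \min_i\bigl(|x-p_i|^2-r_i^2\bigr).$$
An optimal $x$ solves (f). In (g), the balls cover $D$ exactly when the optimum is at most zero. ∎

## 7. Complexity in five dimensions

A polytope with $n$ facets in $\mathbf E^5$ also has $O(n^2)$ vertices, and they can be listed in $O(n^2)$ operations [3]. One might therefore expect the preceding results to extend to $\mathbf E^5$. We give two obstacles. Both use the quadratic embedding of the plane in $\mathbf E^5$, which Erickson [10] used for halfspace emptiness.

Take coordinates $(x,y,X,Y,Z)$. For a quadratic polynomial $\phi(x,y)$, let $[\phi]$ be the affine function obtained by replacing $x^2,y^2,xy$ with $X,Y,Z$.

First, Lemma 5 fails. Take the inequalities $[(u-j)^2]\ge0$ for $u\in\{x,y,x+y\}$ and integers $0\le j\le2m$. For integers $0\le x,y\le m$, exactly three of them are tight at $(x,y,x^2,y^2,xy)$. These three are independent, and any two of them determine $x$ and $y$. So $O(m)$ inequalities give more than $m^2$ faces of codimension three, no two in a common face of codimension two. This persists if we add a bounding box and perturb as in step (8).

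Second, a subquadratic algorithm would give an exponential saving for satisfiability, even with clauses of growing length. We encode assignments by residues, a device that goes back to Stockmeyer and Meyer [22]. Hardness results for norm maximization in growing dimension appear in [15]. Recent hardness results for other geometric problems appear in [12, 20].

**Theorem 3.** *Let $0<\varepsilon<1$. Suppose Convex quadratic maximization in $\mathbf E^5$, with integer data of absolute value at most $n^3$, can be solved in time $O(n^{2-\varepsilon})$. Then, in the same model of computation, satisfiability of formulas in conjunctive normal form with $N$ variables and distinct clauses of length at most $\sqrt N$ can be decided in time $2^{(1-\varepsilon/2+o(1))N}$.*

**Proof.** Put $\ell=\lceil2\log N\rceil$, $s=\lceil N/(2\ell)\rceil$ and $W=2^{(\ell+1)s}=2^{N/2+o(N)}$. For large $N$ we can choose $2s$ distinct primes between $2^\ell$ and $2^{\ell+1}$. Assign $s$ of them to $x$ and the others to $y$.

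Divide the variables into blocks of at most $\ell$, one for each prime. Read the values of a block from the low-order bits of the residue of $x$ or $y$ modulo that prime. Every pair of integers now encodes an assignment. By the Chinese remainder theorem, every assignment is encoded by a pair in $[0,W]^2$.

For a given clause, let $\alpha$ be the product of the primes of $y$ that it involves, and let $\beta$ be the product of the primes of $x$ that it involves. The integer $u=\alpha x+\beta y$ determines all residues read by the clause. So the clause is false exactly when $u$ belongs to an easily listed set $F\subset\{0,\dots,(\alpha+\beta)W\}$. The numbers $\alpha$ and $\beta$, and the number of clauses, are $2^{o(N)}$.

Impose the following inequalities:

(1) $0\le x,y\le W$ and $X,Y\le W^2$;

(2) $[(u-j)(u-j-1)]\ge0$ for $u\in\{x,y,x+y,x-y\}$ and all integers $|j|\le2W$;

(3) $[(u-j)^2]\ge1$ for the form $u$ of each clause and every $j$ in its set $F$.

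They define a bounded polytope with $(1,1,3,3,1)$ in its interior. Their number $n$ is between $W$ and $2^{N/2+o(N)}$. For large $N$ their coefficients are at most $n^3$ in absolute value.

Maximize $q=x^2+y^2-X-Y$. Taking $j=\lfloor u\rfloor$ in (2) gives $[u^2]\ge u^2$, with equality only if $u$ is an integer. So $q\le0$.

If $q=0$, then $x$ and $y$ are integers, $X=x^2$ and $Y=y^2$. The inequalities for $x\pm y$ then force $Z=xy$, and (3) says that every clause is true. Conversely, a satisfying assignment gives a feasible point with $q=0$. So one maximization decides the formula, within the stated time. ∎

## 8. Conclusion

The first part of this paper shows that a simple 4-polytope with polynomially bounded integer coefficients can have many more than $n^{3/2}$ vertices in only one way: most of its graph must be a square grid. The same bound shows that, for polynomially bounded integer points in general position in space, all but $n^{3/2+o(1)}$ Delaunay edges lie in exactly four tetrahedra.

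The second part finds these grids without visiting most of their vertices. For such data, several questions about a four-dimensional hull or a three-dimensional Voronoi diagram are therefore easier, by a power of $n$, than constructing it in the worst case.

We have not proved a subquadratic bound for arbitrary real data, and we do not know whether the factor $U^\varepsilon$ can be removed from Theorem 1. The exponents in Theorem 2 have not been optimized. It also remains open whether a similar structure theorem holds in even dimensions above four.

## References

[1] P. Billingsley, *Convergence of Probability Measures*, 2nd ed. (Wiley, New York, 1999).

[2] T.M. Chan, J. Snoeyink and C.-K. Yap, Primal dividing and dual pruning: output-sensitive construction of four-dimensional polytopes and three-dimensional Voronoi diagrams, *Discrete Comput. Geom.* **18** (1997) 433–454.

[3] B. Chazelle, An optimal convex hull algorithm in any fixed dimension, *Discrete Comput. Geom.* **10** (1993) 377–409.

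[4] D.P. Dobkin and S.P. Reiss, The complexity of linear programming, *Theoret. Comput. Sci.* **11** (1980) 1–18.

[5] J. Dunagan and S. Vempala, Optimal outlier removal in high-dimensional spaces, *J. Comput. System Sci.* **68** (2004) 335–373.

[6] R.A. Dwyer, Higher-dimensional Voronoi diagrams in linear expected time, *Discrete Comput. Geom.* **6** (1991) 343–367.

[7] I.Z. Emiris and J.F. Canny, A general approach to removing degeneracies, *SIAM J. Comput.* **24** (1995) 650–664.

[8] D. Eppstein, M.T. Goodrich, E. Kim and R. Tamstorf, Motorcycle graphs: canonical quad mesh partitioning, *Comput. Graph. Forum* **27** (2008) 1477–1486.

[9] J. Erickson, New lower bounds for convex hull problems in odd dimensions, *SIAM J. Comput.* **28** (1999) 1198–1214.

[10] J. Erickson, Space-time tradeoffs for emptiness queries, *SIAM J. Comput.* **29** (2000) 1968–1996.

[11] J. Erickson, Dense point sets have sparse Delaunay triangulations, *Discrete Comput. Geom.* **33** (2005) 83–115.

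[12] N. Fischer, Beyond 3SUM-hardness for geometric problems, arXiv:2610.32162 (2026).

[13] B. Grünbaum, *Convex Polytopes*, 2nd ed. (Springer, New York, 2003).

[14] Gy. Károlyi and J. Solymosi, Almost disjoint triangles in 3-space, *Discrete Comput. Geom.* **28** (2002) 577–583.

[15] C. Knauer, S. König and D. Werner, Fixed-parameter complexity and approximability of norm maximization, *Discrete Comput. Geom.* **53** (2015) 276–295.

[16] T. Kővári, V.T. Sós and P. Turán, On a problem of K. Zarankiewicz, *Colloq. Math.* **3** (1954) 50–57.

[17] J. Matoušek, Linear optimization queries, *J. Algorithms* **14** (1993) 432–448.

[18] N. Megiddo, Linear programming in linear time when the dimension is fixed, *J. ACM* **31** (1984) 114–127.

[19] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning* (Cambridge University Press, Cambridge, 2025).

[20] B. Saha, Y. Xu and C. Ye, Furthest pair requires quadratic time in superconstant dimension under SETH, arXiv:2606.25887 (2026).

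[21] R. Seidel, Constructing higher-dimensional convex hulls at logarithmic cost per face, in: *Proc. 18th ACM Symposium on Theory of Computing* (1986) 404–413.

[22] L.J. Stockmeyer and A.R. Meyer, Word problems requiring exponential time, in: *Proc. 5th ACM Symposium on Theory of Computing* (1973) 1–9.
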